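\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}

\title{A One-Column Test for In-Context Determinacy\\
and a Single Double Count for Its Identification Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the identification theorem of Alpay and Alakkad for linear tasks over a finite field. The theorem says which queries a set of examples determines and how many hypotheses survive. For random examples it also gives the probability of determining all queries, and the probability of determining one prescribed query. The usual route to the last formula counts independent tuples, then subspaces, then matrices of each rank, and ends by averaging over queries. We show that the averaging step is enough. In a suitable basis, a query is determined exactly when one column of the design matrix avoids the span of the others. Counting pairs of a matrix and a query that it determines then yields the rank distribution and both probabilities together. No enumeration formula is assumed.
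\end{abstract}

\section{Introduction}

This paper concerns the leading result of Alpay and Alakkad \cite{AA}, which we call the \emph{identification theorem}. It is their first listed contribution and consists of their Theorems 5.1, 5.3, 5.4 and 5.6. An unknown linear form on $\F^d$, where $|\F|=Q$, is observed at $n$ inputs. If the inputs span a space of dimension $r$, then $Q^{d-r}$ forms fit the data, and they agree precisely on that space. For independent uniform inputs, the form is identified with probability
\[
I_d(n)=\prod_{i=0}^{d-1}\bigl(1-Q^{i-n}\bigr),
\]
and its value at a given nonzero query is determined with a probability that is an explicit sum over $r$.

The formulas involved have a long history. Landsberg counted matrices of given rank \cite{Landsberg}. Migler, Morrison and Ogle present the standard short derivation of that count, in three steps \cite[Formulas 1.1--1.3]{MMO}; see also \cite[Section 1.7]{Morrison}. Claridge and Chatzigeorgiou combine it with the probability that a random subspace contains prescribed vectors, in order to study partial decoding in network coding \cite[equations (2) and (9)]{CC}. Theirs is the closest earlier treatment we know of the single-query probability. Alpay and Alakkad argue along the same lines, and state the rank distribution without proof \cite[Definition 5.5]{AA}. In both papers the rank distribution must be known before the query can be treated.

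We reverse this order. Matrices that determine a given query are easy to build, and counting them produces the rank distribution along the way. The ingredients are familiar. For a coordinate query, our Lemma~\ref{lem:column} is the known description of frozen variables of a linear system \cite[Section 4.1]{HMZ}. Adjoining a vector outside the span of the previous ones is a standard step in counting by rank; see, for example, \cite{KLM}. Our double count is a linear version of the committee-and-chair proof of $r\binom dr=d\binom{d-1}{r-1}$. What we contribute is their combination into one short proof of the whole theorem.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{The identification theorem from one double count.} A one-column test (Lemma~\ref{lem:column}) gives the row-space criterion (Theorem~\ref{thm:fixed}). The same test and one count of pairs give the rank distribution and both curves, for every finite field and all $n$ and $d$ (Theorem~\ref{thm:random}).
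\item \textbf{A query curve without ranks.} The test also gives a one-term recursion for the single-query probability, in which no rank occurs (Corollary~\ref{cor:reciprocity}).
\end{enumerate}

Sections~\ref{sec:column} and~\ref{sec:count} contain the entire proof. They use only the extension of independent sets to bases, rank--nullity, and the equality of row and column rank. Section~\ref{sec:other} proves the hardness and threshold results of \cite{AA} for completeness, and Section~\ref{sec:scope} compares our argument with the earlier ones.

\section{Determinacy as independence of one column}\label{sec:column}

Throughout, $\F$ is a field with $Q$ elements, $d\ge1$ and $n\ge0$.

\begin{definition}[Linear context]
A \emph{context} consists of a matrix $A\in\F^{n\times d}$, whose rows are the example inputs, and a label vector $b\in\F^n$ such that
\[
W:=\{w\in\F^d:Aw=b\}
\]
is nonempty. A query $q\in\F^d$ is \emph{determined} if $q^\top w$ is constant on $W$. We write $\Row(A):=\{A^\top y:y\in\F^n\}$.
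\end{definition}

\begin{lemma}[One-column test]\label{lem:column}
Let $q\ne0$. Put $H:=\{h\in\F^d:q^\top h=0\}$ and choose $v$ with $q^\top v=1$, so that $\F^d=H\oplus\F v$. In every context the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $q$ is determined;
\item $Av\notin AH$;
\item $q\in\Row(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Suppose $Av=Ah$ with $h\in H$, and take $w\in W$. Then $w+v-h$ also lies in $W$, and its answer to $q$ is $q^\top w+1$.

(b)$\Rightarrow$(c). Some linear form $y^\top$ on $\F^n$ is $0$ on the subspace $AH$ and $1$ at $Av$. The forms $y^\top A$ and $q^\top$ agree on $H$ and at $v$, so they are equal.

(c)$\Rightarrow$(a). If $q^\top=y^\top A$, then $q^\top w=y^\top b$ for all $w\in W$.
\end{proof}

If $A$ is written in a basis of $H$ followed by $v$, condition (b) says that the last column lies outside the span of the others.

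\begin{theorem}[Identification theorem: fixed contexts]\label{thm:fixed}
Let $r=\rank(A)$ and $w_0\in W$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $W=w_0+\Ker(A)$ has dimension $d-r$ and contains $Q^{d-r}$ parameters;
\item the set of determined queries is $\Row(A)$, so $Q^r$ queries are determined and $Q^d-Q^r$ are not;
\item $W$ is a singleton if and only if $r=d$, if and only if all queries are determined.
\end{enumerate}
\end{theorem}

\begin{proof}
The equation $Aw=b$ means $A(w-w_0)=0$, so (i) is rank--nullity. The zero query is determined and lies in $\Row(A)$. Lemma~\ref{lem:column} covers all other queries, and $\dim\Row(A)=r$; this gives (ii). Item (iii) follows from (i) and (ii).
\end{proof}

\section{Identification curves as one double count}\label{sec:count}

\begin{definition}[Random context]
In a \emph{random context}, the rows of $A$ are independent and uniform in $\F^d$, and $b=Aw^\ast$ for a fixed $w^\ast\in\F^d$. For $0\le r\le\min(n,d)$ we use the abbreviation
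\[
R_{n,d,Q}(r):=Q^{-nd}\prod_{i=0}^{r-1}\frac{(Q^d-Q^i)(Q^n-Q^i)}{Q^r-Q^i}.
\]
\end{definition}

\begin{theorem}[Identification theorem: random contexts]\label{thm:random}
In a random context:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\Prb(\rank(A)=r)=R_{n,d,Q}(r)$ for $0\le r\le\min(n,d)$;
\item the probability that $W=\{w^\ast\}$, or equivalently that all queries are determined, is $I_d(n)$ if $n\ge d$ and $0$ if $n<d$;
\item the zero query is always determined, and each fixed $q\ne0$ is determined with probability
\[
\Prb\bigl(q\in\Row(A)\bigr)=\sum_{r=0}^{\min(n,d)}R_{n,d,Q}(r)\,\frac{Q^r-1}{Q^d-1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n$. Let $N(m,r)$ be the number of linear maps of rank $r$ from an $m$-dimensional space to $\F^n$; thus $N(m,0)=1$ for all $m\ge0$. For $1\le r\le\min(n,d)$ and $q\ne0$, let $M_r$ be the number of $n\times d$ matrices $A$ of rank $r$ with $q\in\Row(A)$.

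To specify $A$ is to choose, freely, its restriction to $H$ and the vector $Av$. By Lemma~\ref{lem:column}, $A$ is counted by $M_r$ exactly when the restriction has rank $r-1$ and $Av$ avoids its image. Hence, whatever $q$ is,
\begin{equation}\label{eq:build}
M_r=(Q^n-Q^{r-1})\,N(d-1,r-1).
\end{equation}
Now count the pairs $(A,q)$ with $\rank(A)=r$ and $0\ne q\in\Row(A)$, first by $A$ and then by $q$:
\begin{equation}\label{eq:pairs}
(Q^r-1)\,N(d,r)=(Q^d-1)\,M_r.
\end{equation}
These two equations express $N(d,r)$ as a multiple of $N(d-1,r-1)$. Applying them $r$ times, down to $N(d-r,0)=1$, gives
\[
N(d,r)=\prod_{i=0}^{r-1}\frac{Q^{d-i}-1}{Q^{r-i}-1}\;\prod_{i=0}^{r-1}(Q^n-Q^i)=Q^{nd}R_{n,d,Q}(r),
\]
where the last step multiplies the top and bottom of the $i$th fraction by $Q^i$. This is (i). At $r=d$ every fraction is $1$, which gives (ii) by Theorem~\ref{thm:fixed}(iii); if $n<d$, rank $d$ is impossible. Finally $\Prb(q\in\Row(A))=Q^{-nd}\sum_{r\ge1}M_r$, and substituting $M_r$ from \eqref{eq:pairs} gives (iii), whose term at $r=0$ vanishes.
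\end{proof}

The identification theorem is now proved. To compute the value of the query curve, one can avoid ranks altogether by letting rows and columns exchange roles.

\begin{corollary}[Reciprocity for the query curve]\label{cor:reciprocity}
Let $P(n,d)$ be the probability in Theorem~\ref{thm:random}(iii), that is, the probability that a given nonzero vector of $\F^d$ lies in the span of $n$ independent uniform vectors. Then $P(0,d)=0$, and for $n,d\ge1$,
\[
P(n,d)=(1-Q^{-n})\bigl(1-P(d-1,n)\bigr).
\]
\end{corollary}

\begin{proof}
The empty family spans $\{0\}$, so $P(0,d)=0$. For $n\ge1$, the images under $A$ of $v$ and of a basis of $H$ are $d$ independent uniform vectors of $\F^n$. The event $Av\notin AH$ requires $Av\ne0$, which has probability $1-Q^{-n}$. Given any nonzero value of $Av$, the span of the other $d-1$ vectors misses it with probability $1-P(d-1,n)$. Lemma~\ref{lem:column} finishes the proof.
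\end{proof}

\section{Certificate complexity and metric thresholds}\label{sec:other}

The other two headline contributions of \cite{AA} are independent of the identification theorem. We claim no new idea for them.

\subsection{Smallest forcing subcontexts}

Let $V$ be a finite set of functions on a finite set $X\cup\{q\}$, given as a table. Say that $E\subseteq X$ \emph{forces} $q$ if any two members of $V$ that agree on $E$ agree at $q$. In the \emph{labeled} variant, labels on $X$ are supplied as well, and only the members of $V$ that match them on $E$ are compared.

\begin{proposition}[Hardness of a smallest forcing set]
In either variant, deciding whether some set of at most $k$ inputs forces $q$ is NP-complete, and remains so for $\{0,1\}$-valued functions.
\end{proposition}

\begin{proof}
A proposed $E$ is checked by inspecting all pairs in $V$. We reduce from Vertex Cover, the NP-complete problem of deciding whether at most $k$ vertices meet every edge of a graph \cite{Karp}. Let $X$ be the vertex set and $q$ a new point. Let $V$ consist of the zero function and the indicator $h_e$ of $e\cup\{q\}$ for each edge $e$. In the labeled variant, let all labels be $0$. The pairs that disagree at $q$ are the pairs $\{0,h_e\}$. Such a pair agrees on $E$, and then matches the labels there, exactly when $E$ misses $e$. So $E$ forces $q$ exactly when it is a vertex cover.
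\end{proof}

This is \cite[Theorem 4.13]{AA}. The reduction is the one used there, specialized to graphs and with repeated zero hypotheses merged. The link between teaching sets and covering goes back at least to Goldman and Kearns \cite{GK}.

\subsection{Jumps and crossing scales}

The next statement gives Theorems 6.8 and 6.5 of \cite{AA}, with the confidence of a sentence regarded as a numerical function $s$ of the scale.

\begin{proposition}[Threshold crossing]
Let $0<\tau<1$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $s(m-1)<\tau\le s(m)$, the score $\mathbf 1[s\ge\tau]$ jumps from $0$ to $1$ at $m$. For each $\epsilon>0$, this happens for some nondecreasing sequence in $[0,1]$ with limit $1$ and increments at most $\epsilon$.
\item Let $a,\alpha>0$ and $\lambda_\tau=(a/(1-\tau))^{1/\alpha}$. If $1-s(\lambda)\le a\lambda^{-\alpha}$ for $\lambda\ge\lambda_1$, then $s(\lambda)\ge\tau$ for $\lambda\ge\max(\lambda_1,\lambda_\tau)$, with strict inequality if also $\lambda>\lambda_\tau$.
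\end{enumerate}
\end{proposition}

\begin{proof}
The jump in (i) holds by definition, and $s(m)=\min(1,m\epsilon)$ for $m\ge0$ is the required sequence. For (ii), $a\lambda^{-\alpha}$ is strictly decreasing and equals $1-\tau$ at $\lambda_\tau$.
\end{proof}

\section{A numerical check}\label{sec:check}

Take $Q=2$, $n=2$ and $d=3$. Equations \eqref{eq:build} and \eqref{eq:pairs} give $N(2,1)=9$ and then the following values.
\begin{center}
\begin{tabular}{ccc}
\toprule
$r$ & $M_r$ & $N(3,r)$\\
\midrule
$1$ & $3\cdot1=3$ & $7\cdot3/1=21$\\
$2$ & $2\cdot9=18$ & $7\cdot18/3=42$\\
\bottomrule
\end{tabular}
\end{center}
With the zero matrix this accounts for all $1+21+42=64$ matrices, and a nonzero query is determined with probability $(3+18)/64$. Corollary~\ref{cor:reciprocity} reaches the same value:
\[
P(1,1)=\tfrac12,\qquad P(1,2)=\tfrac14,\qquad P(2,2)=\tfrac9{16},\qquad P(2,3)=\tfrac{21}{64}.
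\]

\section{Scope of the simplification}\label{sec:scope}

The printed proof of \cite[Theorem 5.6]{AA} takes the rank distribution as given, so a complete version must include a derivation of it. The simplest complete earlier argument that we know proves the row-space criterion and then takes four steps, the first three as in \cite{MMO}:
\begin{enumerate}[label=(\arabic*),leftmargin=2.5em]
\item count linearly independent tuples;
\item count $r$-dimensional subspaces, by a double count of subspaces and their ordered bases;
\item count the matrices with a prescribed column space, and multiply by the result of (2);
\item show that all nonzero queries play the same role, and average over them to obtain the factor $(Q^r-1)/(Q^d-1)$.
\end{enumerate}
Our proof keeps only step (4). Equation \eqref{eq:build} shows that the queries play the same role, and \eqref{eq:pairs} is the average. Because \eqref{eq:build} evaluates the common count, the two equations form a one-term recursion, and unrolling it replaces steps (1)--(3). Condition (b), which makes this possible, needs no separate argument: it is the middle link in the proof of the row-space criterion.

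The other standard derivations of the rank distribution still have to be followed by step (4). Rank factorization merges (2) and (3), but needs (1) and a count of the factorizations of each matrix. Adding one column at a time gives a recursion with two terms, which must then be solved. Requiring a query to be determined removes the term in which the new column is dependent.

The earlier proofs are elementary too, so the saving in length is modest. The gain is that fewer objects are counted and no intermediate enumeration is needed. Theorem~\ref{thm:fixed}(i) is proved in the usual way. The model-theoretic and empirical parts of \cite{AA} are neither used nor addressed here.

\section{Conclusion}

A linear query is determined when one column of the design matrix, in a basis adapted to the query, is independent of the rest. For a fixed context this is the row-space criterion. Summed over contexts and queries, it gives the rank distribution, the full-identification curve and the single-query curve at once.

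\end{document}
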